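\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{Width-Independent Sparsity of Gradient Flow for\\ Exponentially Weight Normalized Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth homogeneous neural nets trained on the exponential loss with exponential weight normalization (EWN). Assuming that the gradient converges in direction, Morwani and Ramaswamy showed that the ratio of two diverging node norms tends to $0$, $\infty$ or $1/c$, where $c$ is the limiting ratio of their gradient norms, and took this as evidence of sparsity. We show that the limit is always $1/c$. We then prove sparsity by a different argument, for gradient flow, assuming of the trajectory only that its loss falls below $1$. In a fully connected net of any depth with activation $\max(z,0)^\kappa$, $\kappa\ge2$, and for initializations outside a meagre set, each hidden layer asymptotically concentrates its weight on at most $s(s+1)/2$ nodes, where $s$ is the number of support points. With one hidden layer, for almost every dataset and initialization, all but at most $s$ nodes converge to finite limits, and this bound is attained. We also obtain the exact asymptotics of the loss.
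\end{abstract}

\section{Introduction}

A wide neural net can fit its training set in many ways, and the training algorithm decides which fit is found. This preference, the inductive bias, depends on how the weights are parameterized. Exponential weight normalization (EWN) trains the direction and the logarithm of the norm of each node separately. Large nodes then learn faster than small ones, so one expects a few nodes to take over.

\citet{MR22} made the first analysis of this effect in homogeneous nets. Their main theorem assumes that the normalized gradient converges. It concerns two nodes whose weights diverge and whose components in the limiting gradient are non-zero, with ratio of norms $c$. The ratio of the weight norms then tends to $c$ under standard weight normalization (SWN), and to $0$, $\infty$ or $1/c$ under EWN. They argued that the value $1/c$ is unstable and observed sparse solutions in experiments. They proved sparsity for a linear model with one data point. Their theorem leaves open which of the three limits occurs, whether the gradient converges, and how many nodes remain. We address all three questions.

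\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item Under the hypotheses of \citet{MR22}, for both gradient flow and gradient descent, the limits $0$ and $\infty$ never occur (Theorem~\ref{thm:ratio}).
\item For gradient flow on definable nets, we remove the convergence assumption. We prove an inverse relation between weights and gradients that also covers nodes growing at different rates (Theorem~\ref{thm:exp}).
\item Our main results bound the number of growing nodes independently of the width. The bound holds at every depth and on every dataset for topologically generic initializations (Theorem~\ref{thm:deep}). With one hidden layer it holds almost surely, and all other nodes converge to finite limits (Theorem~\ref{thm:shallow}).
\item The loss is asymptotic to $1/(\Lambda t\log^2t)$. With one hidden layer, $\Lambda$ is an explicit function of the number of growing nodes (Theorem~\ref{thm:rate}).
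\end{itemize}

\section{Related Work}

\subsection{Inductive Bias}
\citet{Soudry18} proved that gradient descent maximizes the margin of linear classifiers. For homogeneous nets, \citet{LL20} showed that limit directions are KKT points of the $L_2$ margin problem, and \citet{JT20} proved directional convergence and alignment. \citet{Cai25} treated nearly homogeneous nets, a class that does not contain EWN nets. \citet{JM26} studied sparse and dense feature learning under mirror flow.

\citet{DJK26a} recently proved directional convergence for all definable gradient flows. \citet{DJK26b} proved that these flows do not oscillate, and \citet{Ding26} did so for analytic potentials. We use the non-oscillation theorem throughout, except in Theorem~\ref{thm:ratio}, to know that limits exist. It does not identify them.

Our sparsity proofs combine two older ideas. The first is to remove nodes by means of a linear dependence. For explicitly regularized problems with $m$ data points, this gives solutions with $O(m)$ nodes in one layer \citep{Rosset07} and $O(m^2)$ nodes per layer in deep nets \citep{Jacot22}. The second is saddle avoidance through stable manifolds and invariant cones \citep{Lee16,DD22}. Those avoidance results concern convergence to a fixed critical point. Here the trajectory escapes to infinity, and the relevant Hessian can be unbounded.

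\subsection{Normalization}
\citet{SK16} introduced SWN and mentioned EWN. \citet{Wu20} and \citet{Chou24} analyzed the bias of weight normalization for least squares and for diagonal linear nets. The closest work is \citet{MR22}. We know of no earlier bound on the number of nodes that EWN retains in a non-linear net.

\section{Problem Setup}

The weights $w=(w_u)$ are split among $k$ nodes. The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le m$, and the net is $\Phi(w,x)$. Put
\[
q_i=y_i\Phi(w,x_i),\qquad \cL=\sum_ie^{-q_i},\qquad \nabla_u=\nabla_{w_u}.
\]
SWN writes $w_u=\gamma_uv_u/\nm{v_u}$, and EWN writes $w_u=e^{\alpha_u}v_u/\nm{v_u}$. Unless stated otherwise we use EWN, and $\nabla$ is the gradient in $\theta=(\alpha,v)$. Gradient descent is $\theta(t+1)=\theta(t)-\eta(t)\nabla\cL$. Gradient flow is $d\theta/dt=-\nabla\cL$, since a varying learning rate only changes the clock.

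The flow preserves $\nm{v_u}$, so we start it in $\M=\{\theta:\nm{v_u}=1\text{ for all }u\}$. We identify $\M$ with $\{w:w_u\neq0\text{ for all }u\}$. The flow exists for all $t\ge0$ because $\nm{\theta(t)-\theta(0)}^2\le t\cL(0)$. On $\M$, every differentiable function $f$ of $w$ satisfies
\begin{equation}\label{eq:polar}
\nm{w_u}\nabla_uf=(\partial_{\alpha_u}f)\,v_u+\nabla_{v_u}f .
\end{equation}
In particular $dw_u/dt=-\nm{w_u}^2\nabla_u\cL$, as \citet{MR22} observed.

On $\Omega=\{\theta\in\M:\cL<1\}$ define
\[
F=\log(1/\cL),\qquad G=\log F,\qquad p_i=e^{F-q_i},\qquad \nu=\frac1F\sum_ip_iq_i .
\]
Then $p$ is a probability vector, $\nabla G=\sum_ip_i\nabla q_i/F$, and $F\le\min_iq_i\le F+\log m$. Since $F(\nu-1)$ is the entropy of $p$,
\begin{equation}\label{eq:nu}
1\le\nu\le1+\frac{\log m}F .
\end{equation}
We often use the time $\tau$ given by $d\tau=\cL F\,dt$. A prime on a function denotes $d/d\tau$, so that
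\[
\theta'=\nabla G,\qquad G'=\nm{\nabla G}^2 .
\]

\section{Inductive Bias of Weight Normalization}

This section states the results. All proofs are in the appendix.

\subsection{Assumptions}

\textbf{Architecture based assumptions.}
\begin{itemize}
\item[(H)] Each $q_i$ is $C^1$ and positively homogeneous of degree $L>0$ in $w$.
\item[(D)] The $q_i$ are definable in an o-minimal structure that contains $\exp$.
\end{itemize}
Assumption (D) is the one used by \citet{JT20}. It holds for nets built from sums, products, maxima and real powers \citep{Wilkie96}. We use standard facts on definable sets, such as $C^r$ cell decomposition, from \citet{vdDM96}.

\medskip\noindent\textbf{Trajectory based assumptions.} Except in Theorem~\ref{thm:ratio}, the only one is
\begin{itemize}
\item[(A1)] $\cL(t_0)<1$ for some $t_0$.
\end{itemize}
For gradient flow, \citet{MR22} also assume (A2): $-\nabla_w\cL/\nm{\nabla_w\cL}$ has a limit $\tilde g$. For gradient descent they assume (B1) $\cL\to0$, (B2) the limit $\tilde g$ exists, and (B3) $\eta(t)\nm{w_u}\nm{\nabla_u\cL}\to0$ for every $u$.

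We rely on the following result.

\begin{thmA}[{\citealp[Theorem 1.1]{DJK26b}}]
Let $U\subseteq\R^N$ be open. Let $f\in C^1(U)$ and $A\subseteq U$ be definable in an o-minimal structure. If a $C^1$ curve $\theta$ from an interval into $U$ solves $d\theta/dt=\nabla f(\theta)$, then $\theta^{-1}(A)$ is a finite union of intervals and points.
\end{thmA}

\subsection{Asymptotic relations between weights and gradients}

We first decide between the three limits.

\begin{theorem}\label{thm:ratio}
Assume (H), together with (A1) and (A2) for gradient flow or (B1)--(B3) for gradient descent. Let $u,j$ be nodes with $\tilde g_u,\tilde g_j\ne0$ and $\nm{w_u},\nm{w_j}\to\infty$, and put $c=\nm{\tilde g_u}/\nm{\tilde g_j}$. Then, for EWN, $\nm{w_u}/\nm{w_j}\to1/c$.
\end{theorem}

Thus the sufficient conditions for the limits $0$ and $\infty$ given by \citet{MR22} are never met, and sparsity needs a different explanation. The next theorem describes every node, without (A2).

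\begin{theorem}\label{thm:exp}
Assume (H), (D) and (A1) for gradient flow. Then (A2) holds, for both SWN and EWN. For EWN, there are unit vectors $\tilde w_u$ and real numbers $\mu_u$ with $\sum_u\mu_u=L$ such that, with $\Lambda=\sum_u\mu_u^2$, every node satisfies
\[
\frac{w_u}{\nm{w_u}}\to\tilde w_u,\qquad
-\frac{\nm{w_u}\nabla_u\cL}{\cL F}\to\mu_u\tilde w_u,\qquad
\frac{\log\nm{w_u}}{\log F}\to\frac{\mu_u}{\Lambda}.
\]
Consequently, whenever $\mu_j\neq0$,
\[
\lim_{t\to\infty}\frac{\nm{w_u}\nm{\nabla_u\cL}}{\nm{w_j}\nm{\nabla_j\cL}}
=\lim_{t\to\infty}\left|\frac{\log\nm{w_u}}{\log\nm{w_j}}\right|=\left|\frac{\mu_u}{\mu_j}\right| .
\]
\end{theorem}

Call a node \emph{growing} if $\mu_u>0$. The ratio of the norm of a non-growing node to that of a growing node tends to $0$. The \emph{support set} is $I=\{i:q_i/F\to1\}$. We write $s=|I|$, so that $1\le s\le m$.

\subsection{Sparsity Inductive Bias for Exponential Weight Normalization}

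A \emph{power-ReLU net} is a fully connected net without biases, with $D$ hidden layers of arbitrary widths and activation $\sigma(z)=\max(z,0)^\kappa$ for a real $\kappa\ge2$. Every hidden node is trained with EWN. The linear output layer is either fixed ($\chi=0$) or is one more EWN node ($\chi=1$). These nets satisfy (H) and (D), and their gradients are locally Lipschitz.

Let $S_l$ be the set of growing nodes in hidden layer $l$. The net is homogeneous of degree $\kappa^{D-l+1}$ in that layer. By Euler's identity and \eqref{eq:nu}, the $\mu_u$ of the layer sum to this degree, so $S_l$ is not empty. Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets.

\begin{theorem}\label{thm:deep}
For every power-ReLU net and every dataset, there is a meagre subset of $\M$ such that every gradient flow that starts outside it and satisfies (A1) has
\[
|S_D|\le s\qquad\text{and}\qquad |S_l|\le\frac{s(s+1)}2\quad\text{for all }l<D .
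\]
\end{theorem}

Hence the normalized weight matrix of each hidden layer has at most $m(m+1)/2$ non-zero rows in the limit, whatever the width and the depth.

With one hidden layer we can say more. Let $n$ be its width and let $S=S_1$. Write the output weights as $e^\beta\omega$. If $\chi=1$, then $\beta$ and $\omega$ are the log-norm and the direction of the output node. If $\chi=0$, then $\beta=0$ and $\omega$ is fixed.

\begin{theorem}\label{thm:shallow}
Consider gradient flow on a power-ReLU net with one hidden layer.
\begin{enumerate}
\item Under (A1), $w_u(t)$ converges to a finite vector for every hidden node $u\notin S$, and $\mu_u=\kappa/|S|$ for every $u\in S$.
\item Under (A1), the limits $\bar\omega=\lim\omega$ and $\bar w_u=\lim(e^\beta/F)^{1/\kappa}w_u$ exist, and $\bar w_u\ne0$ exactly when $u\in S$. The family $(\bar w_u)_{u\in S}$ is a KKT point of
\[
\min\ \sum_{u\in S}\log\nm{w_u}\quad\text{subject to}\quad y_i\sum_{u\in S}\bar\omega_u\,\sigma(w_u^\top x_i)\ge1\ \text{ for all }i .
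\]
\item Fix the labels. For Lebesgue almost all inputs $(x_1,\dots,x_m)$, the initializations whose flow satisfies (A1) and has $|S|>s$ form a Lebesgue null set.
\end{enumerate}
\end{theorem}

By (ii), $\Phi(w,x)/F\to\sum_{u\in S}\bar\omega_u\sigma(\bar w_u^\top x)$ for every $x$. So, almost surely, the net can be pruned to at most $s$ nodes without changing the limiting predictor. This bound is attained, and SWN obeys no bound of this kind.

\begin{proposition}\label{prop:sharp}
Take one hidden layer, with fixed output weights $\omega_u=1$ and all labels $+1$.
\begin{enumerate}
\item If $m\le\min(d,n)$, there is a non-empty open set of inputs, each with a non-empty open set of initializations, for which (A1) holds and $|S|=m$.
\item Let $m=1$, $\nm{x_1}=1$ and $\kappa=2$. Run SWN gradient flow from any point with $\gamma_u>0$, $\nm{v_u}=1$ and $v_u^\top x_1>0$ for all $u$. Then all $n$ norms diverge, and their ratios have finite non-zero limits.
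\end{enumerate}
\end{proposition}

\section{Convergence Rates}

\citet{MR22} proved $\cL=O(1/t)$ under (A1). They obtained the order $1/(t\log^2t)$ under further hypotheses, including a positive limit of the normalized margin $F/\nm w^L$. For definable nets we remove those hypotheses and find the constant.

\begin{theorem}\label{thm:rate}
Under (H), (D) and (A1), EWN gradient flow satisfies
\[
\cL(t)\sim\frac1{\Lambda\,t\log^2t},\qquad \nm{w_u(t)}=(\log t)^{\mu_u/\Lambda+o(1)} .
\]
For a power-ReLU net with one hidden layer, $\Lambda=\chi+\kappa^2/|S|$, and each $u\in S$ has $\nm{w_u(t)}\sim C_u(\log t)^{\kappa/(\kappa^2+\chi|S|)}$ for some $C_u>0$.
\end{theorem}

The margin hypothesis is a real restriction. When $\chi=1$, the output node has exponent $|S|/(\kappa^2+|S|)$ and $L=\kappa+1$. It follows that $F/\nm w^L\to0$ unless $|S|=\kappa$.

\section{Proof Sketch}

We describe the idea behind the sparsity bounds for the last hidden layer. The outputs are linear in the scales $e^{\kappa\alpha_u}$ of that layer. If more than $s$ of its nodes grow, there is a unit vector $c$, supported on them, such that multiplying the scales by $1+rc_u$ leaves the outputs on the support set unchanged. So $G$ is almost constant along this curve. The logarithm is strictly concave, so the curve has acceleration $-c_u^2/\kappa$ in the coordinate $\alpha_u$, while $\partial_{\alpha_u}G\to\mu_u>0$. The Hessian of $G$ must compensate, and it therefore has an eigenvalue bounded below by a positive constant.

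By Theorem A the spectrum of the Hessian converges, and its spectral projectors stop turning. Nearby trajectories then separate exponentially in $\tau$, although every trajectory moves at bounded speed. This cannot happen on an open set, which gives Theorem~\ref{thm:deep}. To obtain a null set in Theorem~\ref{thm:shallow}, we prove the same separation for pairs of trajectories at a positive distance.

\section{Conclusion}

Under EWN, the number of growing nodes is generically controlled by the number of support points and not by the width. Our results have three limitations. At depth $D\ge2$ the exceptional set is shown to be meagre, which does not imply that it is null. Only Theorem~\ref{thm:ratio} covers gradient descent. Finally, the non-smooth ReLU is not covered. We leave these cases open.

\begin{thebibliography}{99}\small
\bibitem[Cai et~al.(2025)]{Cai25} Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey and P.~Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.
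\bibitem[Chou et~al.(2024)]{Chou24} H.-H.~Chou, H.~Rauhut and R.~Ward. Robust implicit regularization via weight normalization. \emph{Information and Inference}, 2024.
\bibitem[Davis and Drusvyatskiy(2022)]{DD22} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 2022.
\bibitem[Ding(2026)]{Ding26} Y.~Ding. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513, 2026.
\bibitem[Do et~al.(2026a)]{DJK26a} T.~Do, A.~Jentzen and B.~Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
\bibitem[Do et~al.(2026b)]{DJK26b} T.~Do, A.~Jentzen and B.~Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902, 2026.
\bibitem[van den Dries and Miller(1996)]{vdDM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
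\bibitem[Jacobs and Mont\'ufar(2026)]{JM26} T.~Jacobs and G.~Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458, 2026.
\bibitem[Jacot et~al.(2022)]{Jacot22} A.~Jacot, E.~Golikov, C.~Hongler and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. \emph{NeurIPS}, 2022.
\bibitem[Ji and Telgarsky(2020)]{JT20} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[Lee et~al.(2016)]{Lee16} J.~Lee, M.~Simchowitz, M.~Jordan and B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Lyu and Li(2020)]{LL20} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Morwani and Ramaswamy(2022)]{MR22} D.~Morwani and H.~G.~Ramaswamy. Inductive bias of gradient descent for weight normalized smooth homogeneous neural nets. \emph{ALT}, 2022. arXiv:2010.12909.
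\bibitem[Rosset et~al.(2007)]{Rosset07} S.~Rosset, G.~Swirszcz, N.~Srebro and J.~Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. \emph{COLT}, 2007.
\bibitem[Salimans and Kingma(2016)]{SK16} T.~Salimans and D.~Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. \emph{NeurIPS}, 2016.
\bibitem[Soudry et~al.(2018)]{Soudry18} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Wilkie(1996)]{Wilkie96} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\bibitem[Wu et~al.(2020)]{Wu20} X.~Wu, E.~Dobriban, T.~Ren, S.~Wu, Z.~Li, S.~Gunasekar, R.~Ward and Q.~Liu. Implicit regularization and convergence for weight normalization. \emph{NeurIPS}, 2020.
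\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:ratio}}

The alignment theorem of \citet{MR22} states that, under the present assumptions, a node with $\tilde g_u\ne0$ and $\nm{w_u}\to\infty$ satisfies $w_u/\nm{w_u}\to\tilde g_u/\nm{\tilde g_u}$. So the cosine between $w_u$ and $-\nabla_u\cL$ tends to $1$. For gradient flow this gives
\[
-\frac d{dt}e^{-\alpha_u}=-v_u^\top\nabla_u\cL=(1+o(1))\nm{\nabla_u\cL}.
\]
For gradient descent, $\alpha_u(t+1)-\alpha_u(t)=(1+o(1))\eta(t)e^{\alpha_u(t)}\nm{\nabla_u\cL}$, which tends to $0$ by (B3). Hence
\[
e^{-\alpha_u(t)}-e^{-\alpha_u(t+1)}=(1+o(1))\,\eta(t)\nm{\nabla_u\cL}.
\]
Since $e^{-\alpha_u}\to0$, we may integrate or sum from $t$ to $\infty$. This shows that $1/\nm{w_u(t)}$ is asymptotic to $\int_t^\infty\nm{\nabla_u\cL}$ in the first case, and to $\sum_{r\ge t}\eta(r)\nm{\nabla_u\cL(r)}$ in the second. The same holds for $j$. As $\nm{\nabla_u\cL}/\nm{\nabla_j\cL}\to c$, the ratio of the two tails tends to $c$. Thus $\nm{w_j}/\nm{w_u}\to c$. \qed

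\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Both normalizations are Euclidean gradient flows of a definable $C^1$ function on the open set where all $v_u\ne0$. By Theorem A, a trajectory is eventually inside or eventually outside any given definable set. Applying this to the sets $\{f>r\}$ gives the following fact.
\begin{itemize}
\item[(N1)] A definable real function, defined on a tail of the trajectory, has a limit in $[-\infty,\infty]$ along it.
\end{itemize}
When $\cL<1$, Euler's identity gives $w^\top\nabla_w\cL=-L\sum_iq_ie^{-q_i}<0$. So the normalized gradient is defined after time $t_0$, and (N1) gives (A2).

Now consider EWN. Euler's identity gives $\sum_u\partial_{\alpha_u}G=L\nu$, so $\nm{\nabla G}^2\ge L^2/k$. Also
\begin{equation}\label{eq:loss}
\frac d{dt}e^F=F^2\nm{\nabla G}^2 .
\end{equation}
The right side is bounded below by a positive constant after $t_0$. Hence $F$ and $G$ tend to $\infty$.

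By (N1), $\nm{\nabla G}$ has a limit. If it were infinite, then $\nm{\alpha'}\le\nm{\nabla G}=o(G')$, and so $\nm\alpha=o(G)$. This is impossible, since homogeneity gives $G\le L\max_u\alpha_u+O(1)$. So $\nabla G$ is bounded, and $G\to\infty$ forces $\tau\to\infty$. This yields a second fact.
\begin{itemize}
\item[(N2)] If a definable function $f$ is $C^1$ near a tail of the trajectory and has a finite limit along it, then $f'\to0$.
\end{itemize}
Indeed, $f'=Df[\nabla G]$ is definable, so it has a limit. A non-zero limit would make $f$ unbounded.

By (N1), $v_u\to\tilde w_u$ and $\partial_{\alpha_u}G\to\mu_u$ for some unit vectors $\tilde w_u$ and reals $\mu_u$. By (N2), $\nabla_{v_u}G=v_u'\to0$. Therefore
\begin{equation}\label{eq:limgrad}
\nabla G\to\bmu:=\big((\mu_u)_u,\,0\big),\qquad G'\to\Lambda .
\end{equation}
By \eqref{eq:nu}, $\sum_u\mu_u=L$. Applying \eqref{eq:polar} to $G$, and using $\nabla_uG=-\nabla_u\cL/(\cL F)$, gives the second limit in the theorem. The third follows from $\alpha_u/\tau\to\mu_u$ and $G/\tau\to\Lambda$. \qed

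\medskip
We record two consequences for later use. The first follows from the third limit, and the second from (N1) applied to $q_i/F\ge1$. There is $\epsilon>0$ such that, eventually,
\begin{equation}\label{eq:nonsupp}
\nm w\le F^{O(1)},\qquad p_i\le e^{-\epsilon F}\quad\text{for all }i\notin I .
\end{equation}

\section{Proof of Theorem \ref{thm:deep}}\label{app:deep}

Let $\psi_\tau$ be the flow of $\nabla G$ on $\Omega$. By Appendix~\ref{app:exp} it is defined for all $\tau\ge0$. The vector fields $\nabla G$ and $-\nabla\cL$ are locally Lipschitz. So their time maps are locally bi-Lipschitz homeomorphisms onto open sets, and they pull meagre sets back to meagre sets and null sets back to null sets. A trajectory satisfying (A1) lies in $\Omega$ at some integer time. It therefore suffices, here and in Theorem~\ref{thm:shallow}(iii), to consider initial points in $\Omega$.

Let $O\subseteq\Omega$ be a definable open set on which all $q_i$ are $C^3$, with $\dim(\Omega\setminus O)<\dim\M$. On $O$ put $H=\Pi\,\nabla^2G\,\Pi$, where $\Pi$ is the orthogonal projector onto the tangent space of $\M$. The theorem follows from the next two lemmas.

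\subsection{Too many growing nodes force positive curvature}

\begin{lemma}\label{lem:curv}
If a trajectory is eventually in $O$ and violates one of the bounds of Theorem~\ref{thm:deep}, then $\liminf\lambda_{\max}(H)>0$ along it.
\end{lemma}

\begin{proof}
Suppose the bound fails in layer $l$. Fix a large time; $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to\infty$. For $u$ in layer $l$, let $h_u=(h_{ui})_{i\in I}\in\R^s$ be its vector of activations on the support points. By counting dimensions, there is a unit vector $c$, indexed by layer $l$ and supported on $S_l$, with
\[
\sum_uc_u\omega_uh_u=0\quad\text{if }l=D,\qquad\qquad \sum_uc_uh_uh_u^\top=0\quad\text{if }l<D .
\]
Here $\omega$ is the vector of output weights. We construct a curve $w(r)$ through the current point. In layer $l$ put
\[
w_u(r)=(1+rc_u)^{1/\kappa}w_u .
\]
This multiplies $h_u$ by $1+rc_u$. If $l=D$ we change nothing else, and $q_i(r)$ is constant for $i\in I$.

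If $l<D$, we also change the nodes $j$ of layer $l+1$. Let $Y$ be the span of the vectors $(h_{ui})_u$, $i\in I$. Write $w_j=a_j+e_j$ with $a_j\in Y$ and $e_j\perp Y$, and put
\[
w_{ju}(r)=a_{ju}+\frac{e_{ju}}{1+rc_u}.
\]
We have $a_{ju}=h_u^\top\zeta_j$ for some $\zeta_j\in\R^s$. The pre-activations of $j$ on the support points therefore change by $r\sum_uc_uh_uh_u^\top\zeta_j=0$. Again $q_i(r)$ is constant for $i\in I$.

We claim that $\nm{e_j}=o(\nm{w_j})$ when $\mu_j\ne0$. By Theorem~\ref{thm:exp},
\[
\sum_i\frac{p_i}F\nm{w_j}\nabla_jq_i=\mu_jv_j+o(1).
\]
The terms with $i\in I$ lie in $Y$, by the chain rule. The others are $o(1)$ by \eqref{eq:nonsupp}. So the distance from $v_j$ to $Y$ tends to $0$, which proves the claim.

Let $\theta(r)\in\M$ be the curve in the coordinates $(\alpha,v)$, and let dots denote $r$-derivatives at $r=0$. In layer $l$ the directions are fixed, $\dot\alpha_u=c_u/\kappa$ and $\ddot\alpha_u=-c_u^2/\kappa$. In layer $l+1$, the first two derivatives of $(\alpha_j,v_j)$ are $O(\nm{e_j}/\nm{w_j})$. Thus $\dot\theta$ and $\ddot\theta$ are bounded, and $\mu_j\ddot\alpha_j\to0$ for every $j$ in layer $l+1$. By \eqref{eq:limgrad},
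\[
\nabla G^\top\ddot\theta=-\frac1\kappa\sum_{u\in S_l}\mu_uc_u^2+o(1).
\]

Only the $q_i$ with $i\notin I$ vary along the curve. We have $\nm{\dot w},\nm{\ddot w}=O(\nm w)$, and $\nabla_wq_i$ is homogeneous and locally Lipschitz. So $\dot q_i$ and $\ddot q_i$ are $O(\nm w^L)$. By \eqref{eq:nonsupp}, both $\dot F=\sum_ip_i\dot q_i$ and $\ddot F=\sum_ip_i(\ddot q_i-\dot q_i^2)+\dot F^2$ are $o(1)$. Hence $\ddot G=o(1)$, and
\[
\dot\theta^\top H\dot\theta=\ddot G-\nabla G^\top\ddot\theta\ge\frac1\kappa\min_{u\in S_l}\mu_u-o(1).
\]
Since $\dot\theta$ is bounded, the lemma follows.
\end{proof}

\subsection{Positive curvature is exceptional}

\begin{lemma}\label{lem:baire}
The points of $\Omega$ whose trajectory is not eventually in $O$, or has $\liminf\lambda_{\max}(H)>0$, form a meagre set.
\end{lemma}

\begin{proof}
\emph{Step 1: a countable family of cells.} Take rationals $0<a<b$, an integer $R$, and $P_0$ from a countable dense set of non-zero orthogonal projectors. On the open part of $O$ where $H$ has no eigenvalue in $[a,b]$, let $P$ be the spectral projector of $H$ for the eigenvalues above $b$. It is definable and $C^1$, and its range is tangent to $\M$. Let $U$ be the definable subset of this open set on which
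\[
\nm{P-P_0}<\tfrac14,\qquad \nm{DP[\nabla G]}<\tfrac{b-a}2,\qquad\nm{\nabla G}<R .
\]

Consider a trajectory as in the lemma. By Theorem A it is eventually in $\Omega\setminus O$ or eventually in $O$. In the second case, the ordered eigenvalues of $H$ have limits in $[-\infty,\infty]$ by (N1), and the largest limit is positive. Choose $[a,b]$ below that limit and disjoint from all the limits. Then $P$ converges by (N1), and $P'\to0$ by (N2). So the trajectory is eventually in one of the sets $U$.

Decompose $\Omega\setminus O$ and each $U$ into finitely many cells, in the coordinates $w$. By Theorem A, the trajectory is eventually in a single cell $C$ of this countable family. At some integer time it therefore lies in
\[
E_C=\{\theta\in\Omega:\psi_\tau(\theta)\in\overline C\text{ for all }\tau\ge0\},
\]
which is closed in $\Omega$. It suffices to show that $E_C$ has empty interior. This is clear if $C$ is not open, so let $C\subseteq U$ be an open cell.

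\emph{Step 2: expansion.} An open cell is the interior of its closure. To see this, write $C=\{(x,z):x\in C_1,\ f(x)<z<g(x)\}$, with $f,g$ continuous or infinite. By induction, the interior of $\overline C$ projects into $C_1$. Over $C_1$ the closure is $\{f\le z\le g\}$, whose interior is $C$.

Suppose $E_C$ contains a non-empty open set $B$. Each $\psi_\tau(B)$ is open and lies in $\overline C$, so it lies in $C$. For $\theta\in B$ and $\xi_0$ in the range of $P(\theta)$, the vector $\xi=D\psi_\tau(\theta)\xi_0$ is tangent to $\M$ and solves $\xi'=\nabla^2G\,\xi$. Put $V=2\nm{P\xi}^2-\nm\xi^2$. Then
\begin{align*}
\tfrac12V'&=\xi^\top(2P-\Id)H\xi+\xi^\top P'\xi\\
&\ge b\nm{P\xi}^2-a\nm{\xi-P\xi}^2-\tfrac{b-a}2\nm\xi^2=\tfrac{a+b}2V .
\end{align*}
Hence $\nm\xi^2\ge V\ge e^{2a\tau}\nm{\xi_0}^2$, and $\nm{P\xi}\ge\nm\xi/\sqrt2$. It follows that $\nm{P_0\xi}\ge\frac13e^{a\tau}\nm{\xi_0}$.

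\emph{Step 3: contradiction.} The projectors $P(\theta)$ and $P_0$ have the same rank. So $P_0D\psi_\tau(\theta)$ maps the range of $P(\theta)$ onto that of $P_0$, with an inverse of norm at most $3e^{-a\tau}$. Fix a unit vector $\xi_*$ in the range of $P_0$. The function $f_\tau=\xi_*^\top\psi_\tau$ then has a gradient of norm at least $e^{a\tau}/3$ everywhere in $B$.

Take a closed geodesic ball of radius $\rho>0$ inside $B$, and follow the normalized gradient of $f_\tau$ from its centre. This shows that $f_\tau$ varies by at least $\rho e^{a\tau}/3$ on the ball. But $\nm{\nabla G}<R$ on $C$, so $|f_\tau|\le R\tau+O(1)$ on the ball. For large $\tau$ these two bounds are incompatible.
\end{proof}

\section{Proof of Theorem \ref{thm:shallow}}\label{app:shallow}

In this section $u$ and $j$ range over hidden nodes. We have
\[
q_i=\sum_uq_{iu},\qquad q_{iu}=y_i\,e^{\beta+\kappa\alpha_u}\,\omega_u\,\sigma\big(v_u^\top x_i/\nm{v_u}\big).
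\]

\subsection{Parts (i) and (ii)}

Put $z_u=\beta+\kappa\alpha_u-G$. There is a constant $C$ with $\nm{(\alpha_u',v_u')}\le Ce^{z_u}$. Also $\sum_u\alpha_u'=\kappa\nu$ and $\beta'=\chi\nu$, so $\beta'\le(\beta')^2$ by \eqref{eq:nu}. Since $G'\ge(\beta')^2+\sum_j(\alpha_j')^2$,
\begin{equation}\label{eq:z}
z_u'\le\kappa\alpha_u'-\sum_j(\alpha_j')^2\le\kappa Ce^{z_u}-\frac{\kappa^2}n .
\end{equation}
If $Ce^{z_u}\le\kappa/(2n)$ at some time, then $z_u'\le-\kappa^2/(2n)$ from that time on. The speed of $(\alpha_u,v_u)$ then decays exponentially, so $w_u$ converges and $\mu_u=0$. Let $S_*$ be the set of the remaining nodes. On $S_*$ the $z_u$ are bounded below.

Put $X=\sum_{u\in S_*}\alpha_u'$. The function $F$ grows exponentially in $\tau$. By \eqref{eq:nu} and the last paragraph, $X-\kappa$ and $\beta'-\chi$ decay exponentially. In particular $S_*\ne\emptyset$. Summing the first inequality of \eqref{eq:z} over $S_*$ and using Cauchy--Schwarz,
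\[
\Big(\sum_{u\in S_*}z_u\Big)'\le\kappa X-X^2\le\kappa(\kappa-X).
\]
The right side is integrable. So each $z_u$ with $u\in S_*$ is also bounded above, and it converges by (N1). By (N2), $0=\lim z_u'=\chi+\kappa\mu_u-\Lambda$. Thus the $\mu_u$ with $u\in S_*$ are equal, and they sum to $\kappa$. We conclude that
\begin{equation}\label{eq:equal}
S_*=S,\qquad\mu_u=\kappa/|S|\ \text{ for }u\in S,\qquad\Lambda=\chi+\kappa^2/|S| .
\end{equation}
This proves (i).

For (ii), $\omega$ converges by Theorem~\ref{thm:exp}, and $(e^\beta/F)^{1/\kappa}w_u=e^{z_u/\kappa}v_u$ converges to a vector that is non-zero exactly when $u\in S$. Let $\bar q_i$ be the constraint functions in (ii), and let $\bar p=\lim p$. Then $\bar q_i(\bar w)=\lim q_i/F\ge1$, with equality exactly on $I$. By \eqref{eq:nonsupp}, $\bar p$ is supported on $I$. For $u\in S$, the second limit in Theorem~\ref{thm:exp} reads
\[
\nm{\bar w_u}\sum_i\bar p_i\nabla_u\bar q_i(\bar w)=\frac\kappa{|S|}\,\frac{\bar w_u}{\nm{\bar w_u}} .
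\]
These are the KKT conditions, with multipliers $|S|\bar p_i/\kappa$.

We need one more consequence. The derivative $(\sum_{u\in S}z_u)'=|S|\beta'+\kappa X-|S|G'$ differs from $|S|(\Lambda-G')$ by an exponentially small term. Hence $G-\Lambda\tau$ converges. So does $\beta-\chi\tau$, and therefore so does $\alpha_u-\mu_u\tau$ for each $u$. In summary,
\begin{equation}\label{eq:phase}
\theta-\tau\bmu\to\theta_\infty\in\M,\qquad Fe^{-\Lambda\tau}\to F_\infty\in(0,\infty).
\end{equation}

\subsection{Part (iii)}

\emph{Step 1: regular datasets.} For a set $S$ of hidden nodes, put $Q_i=\sum_{u\in S}q_{iu}$. Call the dataset \emph{regular} if $(1,\dots,1)$ is a regular value of $(Q_i)_{i\in I}$ for all non-empty $S$ and $I$. A common shift of the $\alpha_u$ rescales all $Q_i$, so every positive multiple of $(1,\dots,1)$ is then a regular value as well.

The critical values of a definable $C^1$ map form a null set, by Sard's theorem on each cell of a sufficiently smooth decomposition. Replacing $x_i$ by $b_ix_i$, with $b_i>0$, multiplies $Q_i$ by $b_i^\kappa$. So the rescaled dataset is regular for almost every $(b_i)$. The irregular datasets form a definable, hence measurable, set. By Fubini's theorem in polar coordinates this set is null. Fix a regular dataset from now on.

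\emph{Step 2: reduction to trajectories with close limits.} Call a trajectory in $\Omega$ \emph{bad} if $|S|>|I|$. By Theorem A, (N1) and \eqref{eq:phase}, it has the following data.
\begin{itemize}
\item Discrete data: $S$, $I$, the set $K=\{i:Fp_i\to\infty\}$, and the eventual activation pattern $\{(u,i):v_u^\top x_i>0\}$.
\item Continuous data: $\theta_\infty$, $F_\infty$, $\bar p$, and $\pi_i=\lim Fp_i$ for $i\notin K$.
\end{itemize}
The support of $\bar p$ lies in $K$. By \eqref{eq:nonsupp}, $K\subseteq I$, and $\pi_i=0$ for $i\notin I$.

Fix a bad reference trajectory and its data. For $\delta>0$ and an integer $T\ge1/\delta$, let $E_{\delta,T}$ be the set of points of $\Omega$ whose trajectories satisfy the following for all $\tau\ge T$:
\begin{itemize}
\item the activation pattern is that of the reference;
\item $\theta-\tau\bmu$, $Fe^{-\Lambda\tau}$, $p$ and $(Fp_i)_{i\notin K}$ are within $\delta$ of the reference limits;
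\item $Fp_i\ge1/\delta$ for $i\in K$.
\end{itemize}
We show that, for some $\delta$ depending on the reference, all the sets $E_{\delta,T}$ are null. This suffices. A trajectory with the same discrete data, and with continuous data in the open $\delta$-ball about those of the reference, starts in some $E_{\delta,T}$. By the Lindel\"of property, countably many such balls cover the data of all bad trajectories.

\emph{Step 3: the equation for a difference.} Take two trajectories $\theta,\hat\theta$ from $E_{\delta,T}$, and put $\Delta=\hat\theta-\theta$. Hats mark quantities evaluated at $\hat\theta$. For $\tau\ge T$ we have $\nm\Delta\le2\delta$. In the rest of the proof, $o(\cdot)$ refers to $\delta\to0$, uniformly in $T$, in $\tau\ge T$ and in the pair. Constants depend only on the reference.

In each $q_{iu}$, replace $\sigma(z)$ by $|z|^\kappa$ or by $0$, according to the reference pattern. The new functions are $C^2$. Their values and gradients agree with the old ones at $\theta$, $\hat\theta$ and $\theta_\infty$. By \eqref{eq:equal},
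\begin{equation}\label{eq:scale}
e^{-\Lambda\tau}q_i(\zeta+\tau\bmu)=Q_i(\zeta)+e^{-\kappa^2\tau/|S|}\sum_{u\notin S}q_{iu}(\zeta).
\end{equation}
Put
\[
J_i=\frac{\nabla q_i(\theta)}F,\qquad\bar J_i=\frac{\nabla Q_i(\theta_\infty)}{F_\infty},\qquad B_i=\frac{\nabla^2Q_i(\theta_\infty)}{F_\infty},\qquad B=\sum_i\bar p_iB_i .
\]
Taking limits along the reference gives $\bmu=\sum_i\bar p_i\bar J_i$, and $Q_i(\theta_\infty)=F_\infty$ for $i\in I$. By regularity, the $\bar J_i$ with $i\in I$ are linearly independent. Taylor's formula and \eqref{eq:scale} give
\begin{equation}\label{eq:taylor}
J_i=\bar J_i+o(1),\qquad\frac{\hat q_i-q_i}F=J_i^\top\Delta+O(\nm\Delta^2),\qquad\frac{\nabla\hat q_i-\nabla q_i}F=B_i\Delta+o(\nm\Delta).
\end{equation}
In particular $\theta'=\sum_ip_iJ_i=\bmu+o(1)$ and $G'=\Lambda+o(1)$. Now $J_i$ is $e^{\Lambda\tau-G}$ times the gradient of the right side of \eqref{eq:scale} at $\zeta=\theta-\tau\bmu$. Differentiating this in $\tau$ gives $J_i'=o(1)$.

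As a function of $q$, $F$ is concave with gradient $p$. So $\hat F-F$ lies between $\hat p^\top(\hat q-q)$ and $p^\top(\hat q-q)$, and hence $(\hat F-F)/F=\bmu^\top\Delta+o(\nm\Delta)$. Put
\[
d_i=\frac{(\hat q_i-q_i)-(\hat F-F)}F=(\bar J_i-\bmu)^\top\Delta+o(\nm\Delta).
\]
Since $\log\hat p_i-\log p_i=-Fd_i$, the mean value theorem gives $\hat p_i-p_i=-\rho_id_i$, with $\rho_i$ between $Fp_i$ and $F\hat p_i$. Subtracting the two flow equations,
\[
\Delta'=(B-\bmu\bmu^\top)\Delta-\sum_i\rho_id_iJ_i+o(\nm\Delta).
\]
Because $\sum_i\rho_id_i=0$, we may replace $J_i$ here by $N_i=J_i-\sum_r\bar p_rJ_r$. For $i\notin K$ we have $\rho_i=\pi_i+o(1)$. Therefore
\begin{equation}\label{eq:diff}
\Delta'=A\Delta-\sum_{i\in K}\rho_id_iN_i+o(\nm\Delta),\qquad A=B-\bmu\bmu^\top-\sum_{i\notin K}\pi_i(\bar J_i-\bmu)(\bar J_i-\bmu)^\top .
\end{equation}

The coefficients $\rho_i$ with $i\in K$ are unbounded, but their effect is dissipative. By \eqref{eq:taylor}, $N_i^\top\Delta=d_i+\gamma+O(\nm\Delta^2)$, where $\gamma=o(\nm\Delta)$ does not depend on $i$. Moreover $|\rho_id_i|\le2\delta$, and $\sum_{i\in K}\rho_id_i=-\sum_{i\notin K}\rho_id_i=O(\nm\Delta)$. So $\sum_{i\in K}\rho_id_iN_i^\top\Delta=\sum_{i\in K}\rho_id_i^2+o(\nm\Delta^2)$. With $Z=(\sum_{i\in K}d_i^2)^{1/2}$, we obtain
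\begin{equation}\label{eq:diss}
\Delta^\top\Delta'\le\Delta^\top A\Delta-Z^2/\delta+o(\nm\Delta^2).
\end{equation}

\emph{Step 4: an unstable direction.} Let $W$ be the orthogonal projector onto the space of vectors orthogonal to all $J_i-J_r$ with $i,r\in K$. Define $\bar W$ in the same way from the $\bar J_i$. Since $\bar p$ is supported on $K$, we have $WN_i=0$ for $i\in K$. By linear independence, $W$ is a smooth function of $(J_i)$ near $(\bar J_i)$. Since $(J_i-J_r)^\top\Delta=d_i-d_r+O(\nm\Delta^2)$, linear independence also gives
\begin{equation}\label{eq:perp}
\nm{\Delta-W\Delta}\le CZ+o(\nm\Delta).
\end{equation}

As $|S|>|I|$, there is a unit vector $c\in\R^S$ with $\sum_{u\in S}c_uq_{iu}(\theta_\infty)=0$ for all $i\in I$. Let $\xi$ have $\alpha_u$-component $c_u$ for $u\in S$, and all other components zero. Then $\bar J_i^\top\xi=0$ for $i\in I$. So $\bmu^\top\xi=0$, $\bar W\xi=\xi$, and
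\[
\xi^\top A\xi=\xi^\top B\xi=\kappa\sum_{u\in S}\mu_uc_u^2>0 .
\]
Thus $\bar WA\bar W$ has a positive eigenvalue. Choose $0<a<b$ below it, with $[a,b]$ disjoint from the spectrum. Let $\bar P\neq0$ and $P$ be the spectral projectors of $\bar WA\bar W$ and $WAW$ for the eigenvalues above $b$. For small $\delta$, the spectrum of $WAW$ also avoids $[a,b]$, and $P=\bar P+o(1)$ and $P'=o(1)$.

The range of $\bar P$ is tangent to $\M$ at $\theta_\infty$. Indeed, let $e$ be the radial vector in one direction block, hidden or output. Each $Q_i$ is invariant under scaling of that block. So $\bar J_i^\top e=0$, and $B_ie$ is minus the component of $\bar J_i$ in that block. Since $\bmu$ has no component in any direction block, $Be=0$. Hence $\bar WA\bar We=0$.

\emph{Step 5: the cone argument.} Write $\Delta_+=P\Delta$, $\Delta_-=(W-P)\Delta$ and $\Delta_\perp=\Delta-W\Delta$. These vectors are mutually orthogonal, and $\Delta_+^\top A\Delta_-=0$. Put $V=2\nm{\Delta_+}^2-\nm\Delta^2$. By \eqref{eq:diff}, $\Delta_+^\top\Delta'=\Delta_+^\top A\Delta+o(\nm\Delta^2)$. Together with \eqref{eq:diss}, this gives
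\[
\tfrac12V'\ge b\nm{\Delta_+}^2-a\nm{\Delta_-}^2-C\nm{\Delta_\perp}\nm\Delta+Z^2/\delta-o(\nm\Delta^2).
\]
By \eqref{eq:perp} and Young's inequality, $C\nm{\Delta_\perp}\nm\Delta\le Z^2/\delta+o(\nm\Delta^2)$. Also
\[
b\nm{\Delta_+}^2-a\nm{\Delta_-}^2\ge\tfrac{a+b}2V+\tfrac{b-a}2\nm\Delta^2 .
\]
So, for small $\delta$, we have $V'\ge(a+b)V$ for all $\tau\ge T$. Since $V$ is bounded, $V(T)\le0$.

Fix a unit vector $\xi_*$ in the range of $\bar P$. We have shown that every difference $\Delta$ of two points of $\psi_T(E_{\delta,T})$ satisfies $|\xi_*^\top\Delta|\le(2^{-1/2}+o(1))\nm\Delta$. After translation by $-T\bmu$, these points lie in $\M$ within $\delta$ of $\theta_\infty$. So the component of $\Delta$ normal to $\M$ at $\theta_\infty$ is $o(\nm\Delta)$. The projection of $\Delta$ onto the tangent vectors at $\theta_\infty$ orthogonal to $\xi_*$ therefore has norm at least $\nm\Delta/2$.

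Hence $\psi_T(E_{\delta,T})$ is a Lipschitz image of a subset of $\R^{\dim\M-1}$, and it is null. So is $E_{\delta,T}$. \qed

\section{Proof of Proposition \ref{prop:sharp}}

(i) Take linearly independent inputs with pairwise negative inner products. Take an initialization with $\cL<1$, with $w_i^\top x_i>0$ for $i\le m$, and with $w_u^\top x_i<0$ whenever $u\ne i$. These conditions define non-empty open sets. While this sign pattern holds, $w_i$ moves along a positive multiple of $x_i$, and the nodes $u>m$ do not move. So the pattern holds for all time. Since $q_i=(w_i^\top x_i)^\kappa\to\infty$, exactly $m$ nodes diverge. By Theorem~\ref{thm:shallow}(i), $|S|=m$.

(ii) Put $c_u=v_u^\top x_1$, and use the time $r$ given by $dr=\cL\,dt$. The SWN flow is
\[
\frac{d\gamma_u}{dr}=2\gamma_uc_u^2,\qquad\frac{dc_u}{dr}=2\gamma_u^2c_u(1-c_u^2).
\]
If $r$ stayed bounded, the $\gamma_u$ would be bounded. Then $\cL$ would be bounded below, which forces $r\to\infty$. So $r\to\infty$. Both $\gamma_u$ and $c_u$ are non-decreasing, so $1-c_u^2$ decays exponentially in $r$. Hence $\log\gamma_u-2r$ converges for every $u$. \qed

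\section{Proof of Theorem \ref{thm:rate}}

By \eqref{eq:loss} and \eqref{eq:limgrad},
\[
\frac d{dt}\frac{e^F}{F^2}=\Big(1-\frac2F\Big)\nm{\nabla G}^2\to\Lambda .
\]
So $e^F/F^2\sim\Lambda t$. This gives $F\sim\log t$, and then $\cL=e^{-F}\sim1/(\Lambda t\log^2t)$. The growth of $\nm{w_u}$ follows from Theorem~\ref{thm:exp}. With one hidden layer, \eqref{eq:equal} gives $\Lambda$, and $\mu_u/\Lambda=\kappa/(\kappa^2+\chi|S|)$ for $u\in S$. By \eqref{eq:phase}, $\nm{w_u}/F^{\mu_u/\Lambda}$ has a finite positive limit. \qed

\end{document}
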